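# The Knowledge Capacity of ReLU and Softmax Memories on Random Binary Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention retrieves with an exponential kernel, whereas feed-forward networks (FFNs) use a ReLU-like kernel. Zhong, Xu, Ao and Shi conjectured that the less precise kernel packs more knowledge into a given width. We confirm this ordering for random binary facts and determine the order of the gap.

Our memories have $m$ slots and Gaussian cues in dimension $d$, with $m$ polynomially related to $d$. Weights are at most $2^p$ and output margins at least $2^{-p}$, where $p$ lies between a large multiple of $\log d$ and a fixed power of $\log d$.

**Kernel**: A ReLU memory stores $\Theta(md\log m)$ facts. A softmax or SoLU memory stores $\Theta(md\log\log m)$, even when its keys, biases and temperature are optimized within these limits.

**Multihead**: If the slots are divided among $H\le m/3$ softmax heads that each read the whole cue, the capacity is $\Theta(md(\log H+\log\log m))$. The loss therefore comes from competition among slots, and polynomially many heads remove it.

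The lower bounds show that suitable weights exist. We do not give an efficient way to find them.

## 1 Introduction

Both halves of a Transformer block can be read as associative memories. Each compares a cue with stored keys through a kernel and returns a combination of stored values. Zhong et al. [1] used this view to compare kernels by their retrieval signal-to-noise ratio (SNR), and found the exponential kernel far more precise than ReLU.

To explain why FFNs nevertheless use ReLU, they proposed a trade-off: an imprecise kernel lets unrelated facts share keys, and so stores more of them. Their evidence was that the sharper SoLU activation [2] makes neurons easier to interpret but hurts a knowledge benchmark. We study this proposal in two parts.

**Kernel.** The SNR calculation fixes random keys, while an FFN is free to choose its keys. This leaves a basic question:

- *With the best weights on both sides, does ReLU store more than the exponential kernel?*

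For random binary facts at polylogarithmic precision, it does. ReLU stores $\Theta(\log m)$ bits per weight, and the exponential kernel stores $\Theta(\log\log m)$.

**Multihead.** Zhong et al. also suggested that multiple heads could raise knowledge capacity.

- *How much of the gap do heads recover?*

In the same setting, $H$ heads that each read the whole cue store $\Theta(\log H+\log\log m)$ bits per weight.

The closest earlier work concerns memorization by two-layer networks. Baum's construction [3] and its ReLU version [4] store $\Omega(md)$ points, while VC theory gives an upper bound of $O(md\log(md))$ [5]. We are not aware of an earlier proof that the logarithmic factor is attained on random data. Non-rigorous replica calculations predict growing capacity per weight for parity and committee machines of sign units [6], and bounded capacity for tree-like ReLU networks with fixed output weights [7].

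Recent work on factual recall treats large output vocabularies, through MLP constructions [8, 9] and sharp thresholds for linear memories [10]. Those results concern a different task. Finally, intersections of $m$ halfspaces are a zero-temperature limit of softmax memories and have VC dimension $\Theta(md\log m)$ [11]. Our smaller softmax bound relies on the geometry of random cues.

## 2 Associative Memory

*What is a fact?* A fact is a cue $x_a\sim\mathcal N(0,I_d)$ with a uniform label $y_a\in\{-1,1\}$. There are $N$ facts, and all cues and labels are independent. We write $\gamma$ for standard Gaussian measure. Logarithms are natural unless marked.

*What is a memory?* A binary answer is read from one projection of the output, so we take values to be scalars. A **ReLU memory** is the bias-free FFN of [1]:

$$f(x)=\sum_{j=1}^m v_j\,\mathrm{ReLU}(k_j\cdot x).$$

An **$H$-head softmax memory** divides the slots into groups $I_1,\dots,I_H$ of size $m/H$. With logits $L_j(x)=k_j\cdot x+b_j$ and $k_j\in\mathbb R^d$, it outputs

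$$f(x)=\sum_{h=1}^H\frac{\sum_{j\in I_h}v_j\,e^{L_j(x)}}{\sum_{j\in I_h}e^{L_j(x)}}.\tag{1}$$

The temperature is absorbed into the keys and biases. A **SoLU memory** replaces $v_j$ by $v_jL_j(x)$ in (1). All three memories have $\Theta(md)$ weights.

*When are the facts stored?* A memory stores them **at precision $p$** if every scalar weight has magnitude at most $2^p$ and

$$y_af(x_a)\ge 2^{-p}\qquad\text{for all }a.$$

The unnormalized kernel $\sum_jv_je^{k_j\cdot x}$ is covered when its margin is measured as in floating-point arithmetic, relative to $\sum_j|v_j|e^{k_j\cdot x}$. It is the case $H=1$ with biases $\log|v_j|$ and values $\operatorname{sign}v_j$.

### 2.1 Knowledge Capacity

A class of memories has **capacity $\Theta(g)$** if there are constants $c,C>0$ with the following property. As $d\to\infty$, the probability that some member stores the facts tends to $1$ for $N\le cg$ and to $0$ for $N\ge Cg$.

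> **Theorem 1 (Knowledge Capacity).** For every $\kappa\ge2$ there is $K$ such that the following holds. Suppose
> $$d^{1/\kappa}\le m\le d^{\kappa},\qquad K\log d\le p\le(\log d)^\kappa,$$
> and let $H\le m/3$ divide $m$. The capacities at precision $p$ are
> $$\boxed{N_{\rm ReLU}=\Theta(md\log m)}$$
> $$\boxed{N_{\rm softmax},\ N_{\rm SoLU}=\Theta\big(md\,(\log H+\log\log m)\big)}$$
> The constants depend only on $\kappa$. The ReLU upper bound holds at every precision. The ReLU lower bound also holds for SiLU and GELU.

Table 1 compares the two rankings.

| Kernel | Retrieval SNR estimated in [1] | Bits per weight (Theorem 1) |
|---|---|---|
| ReLU | $2d/N$ | $\Theta(\log m)$ |
| Exp | $e^{2\sqrt d-2}/N$ | $\Theta(\log\log m)$ |
| SoLU | $d\,e^{2\sqrt d}/(5N)$ | $\Theta(\log\log m)$ |

*Table 1: One head. The middle column uses random keys at temperature $\sqrt d$. The last column uses optimized weights.*

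The vignettes below give the intuition. The proofs are in the appendices.

#### 2.1.1 Vignette 1: How Does ReLU Store More Facts Than It Has Weights?

Three ReLUs can cancel everywhere except in a thin slab. A slab of measure about $1/m$ selects an almost entirely new set of cues once it is tilted by much more than $1/m$. There are thus $m^{\Theta(d)}$ essentially different slabs. Among so many candidates, some contain $\Theta(d\log m)$ cues that mostly share a label.

Slabs can cross, and their outputs simply add. We use them to correct a constant fraction of the remaining errors in each of several rounds. The result is superposition in the sense of [1]: a single key direction serves many more than $d$ unrelated facts.

#### 2.1.2 Vignette 2: Can a Sharper Exponential Do the Same?

A sharp exponential slot naturally selects a cap $\{k\cdot x\ge\theta\}$, with $\theta\approx\sqrt{2\log m}$. A cap must be tilted by about $1/\theta$ before its contents change. This leaves only $(\log m)^{\Theta(d)}$ choices.

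Softmax can also form thin cells, using nearly collinear keys, and can mix many temperature scales. The next theorem shows that none of this improves the order of the capacity at polylogarithmic precision.

> **Theorem 2 (Softmax Limit).** There is an absolute constant $C$ such that the following holds. Let $m\ge2$, let $H$ divide $m$, and let $\log_2(md)\le p\le d$. Allow each value in (1) to be an affine function $v_j+u_j\cdot x$. If
> $$N\ge C\,md\log(Hp),$$
> then the probability that some such memory stores the facts at precision $p$ tends to $0$ as $d\to\infty$.

The proof records a small sample of the slots exactly. Their largest logit is a convex function of the cue. Relative to this function, each remaining slot determines a log-concave measure, which can be described well enough with $O(d\log p)$ bits.

#### 2.1.3 Vignette 3: What Do Heads Buy?

Slots compete within a head, but different heads add. With $H$ heads, every region of cue space can contain $H$ crossing slabs, which gives the term $\log H$.

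Heads with three slots each match ReLU up to a constant, although they use the exponential kernel. So SNR alone does not determine knowledge capacity. Conversely, in the width range of Theorem 1, Theorem 2 shows that matching the order of ReLU's capacity requires $Hp\ge m^{\Omega(1)}$.

## 3 Conclusion

On random binary facts at polylogarithmic precision, ReLU stores exponentially more bits per weight than a single softmax head. The number of heads interpolates between the two. Three questions remain open.

**Learning**: Can an efficient algorithm store $\omega(md)$ random facts in a ReLU memory? Our slabs come from an existence argument.

**Noisy Cues**: Our constructions tolerate inverse-polynomial perturbations. Does a gap survive noise of constant size?

**Richer Outputs and Heads**: We have not treated vocabularies that grow with $d$, or heads that read disjoint slices of the cue. Do they obey similar laws?

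---

## Appendix A: Standard Tools

**(T1) Warren's bound [12].** If $n\ge W$, then $n$ real polynomials of degree at most $\ell$ in $W$ variables take at most $(8e\ell n/W)^W$ sign vectors in $\{-,0,+\}^n$.

**(T2) Prékopa's theorem and Borell's lemma [13].** Marginals of log-concave functions are log-concave. A real log-concave variable $Y$ satisfies $\Pr(|Y|>t\,\mathbb E|Y|)\le2e^{-ct}$ for an absolute $c>0$. In particular, $(\mathbb EY^2)^{1/2}\le C\,\mathbb E|Y|$.

**(T3) Talagrand's inequality [14].** Let $Z$ be a function of independent variables that changes by at most $1$ when one variable changes. Suppose that $Z\ge b$ can always be certified by the values of $b$ variables. Then
$$\Pr(Z\le b-t\sqrt b)\,\Pr(Z\ge b)\le e^{-t^2/4}.$$

**(T4) VC dimension [5].** Two-layer ReLU networks with $W$ weights have VC dimension $O(W\log W)$.

We also use two elementary bounds. If $\varphi$ is the angle between a fixed line and a uniform direction in $\mathbb R^D$, then
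$$\Pr(\sin\varphi\le t)\le t^{D-1},\qquad \Pr(|\cos\varphi|>t)\le2e^{-Dt^2/2}.\tag{2}$$

## Appendix B: The Limit of Softmax Memory

We first prove a covering lemma. Its volume argument is in the spirit of economic cap coverings [16].

> **Lemma 1.** Let $M_0:\mathbb R^d\to\mathbb R$ be convex and let $\lambda>0$. Define probability measures
> $$d\nu_k\propto e^{(k\cdot x-M_0(x))/\lambda}\,d\gamma .$$
> Let $\mathcal A$ be a finite set of keys with $\mathrm{KL}(\nu_k\|\gamma)\le\Lambda$, where $\Lambda\ge1$. For $0<\eta\le1/2$, there is $\mathcal N\subseteq\mathcal A$ with
> $$|\mathcal N|\le e^\Lambda(C\sqrt\Lambda/\eta)^d$$
> such that every $k\in\mathcal A$ has some $\tilde k\in\mathcal N$ for which the affine function $\delta=\log(d\nu_k/d\nu_{\tilde k})$ satisfies
> $$\mathbb E_{\nu_k}|\delta|+\mathbb E_{\nu_{\tilde k}}|\delta|\le8\eta .$$

### B.1 Proof of Lemma 1

Each $\nu_k$ is log-concave. Let $c_k$ and $\Sigma_k$ be its mean and covariance, and let $\mathbb B$ be the unit ball. Consider the compact convex set
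$$\mathcal Z_k=\Big\{\int xh\,d\nu_k:\ |h-1|\le\eta,\ \int h\,d\nu_k=1\Big\}.$$

**Each set has large volume.** For a direction $u$, take $h=1+\eta\operatorname{sign}(u\cdot x-\mathrm{med})$, where $\mathrm{med}$ is the median of $u\cdot x$. By (T2), this raises the mean of $u\cdot x$ by
$$\eta\,\mathbb E|u\cdot x-\mathrm{med}|\ge c\eta\sqrt{u^\top\Sigma_ku}.$$
Comparing support functions gives $\mathcal Z_k\supseteq c_k+c\eta\Sigma_k^{1/2}\mathbb B$. Gaussians maximize entropy for a given covariance, so
$$2\Lambda\ge\operatorname{tr}\Sigma_k-d-\log\det\Sigma_k .$$
Hence $\operatorname{vol}\mathcal Z_k\ge(c\eta)^de^{-\Lambda-d/2}\operatorname{vol}\mathbb B$.

**All the sets lie in a small ball.** For a unit vector $u$ and $t>0$, the variational formula for relative entropy gives
$$t\,\mathbb E_{\nu_k}|u\cdot x|\le\Lambda+\log\mathbb E_\gamma e^{t|u\cdot x|}\le\Lambda+\log2+t^2/2.$$
Optimizing over $t$ and using $h\le3/2$ gives $\mathcal Z_k\subseteq3\sqrt\Lambda\,\mathbb B$.

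Choose a maximal $\mathcal N$ whose sets are pairwise disjoint. The volume estimates give the claimed bound on $|\mathcal N|$.

**Intersecting sets give close measures.** By maximality, each $\mathcal Z_k$ meets some $\mathcal Z_{\tilde k}$ with $\tilde k\in\mathcal N$. Write $\nu,\tilde\nu$ for the two measures. Since $\delta$ is affine, $\int\delta h\,d\nu=\int\delta\tilde h\,d\tilde\nu$ for some admissible $h,\tilde h$. Therefore
$$\int\delta\,d(\nu-\tilde\nu)\le\eta\int|\delta|\,d(\nu+\tilde\nu).$$

We have $\nu-\tilde\nu=\tanh(\delta/2)(\nu+\tilde\nu)$. Also, $s\tanh(s/2)\ge s^2/(2+s)$ for $s\ge0$, and the right side is convex. Let $\bar s$ be the mean of $|\delta|$ under $(\nu+\tilde\nu)/2$. Jensen's inequality gives $\bar s^2/(2+\bar s)\le\eta\bar s$, so $\bar s\le4\eta$. ∎

### B.2 Proof of Theorem 2

Put
$$W=m(d+1),\qquad X=Hp,\qquad P=4p.$$
It suffices to treat $N=\lceil C_*W\log X\rceil$ for a large absolute constant $C_*$. Since $p\ge\log_2d$, we may assume that $p$ is large compared with $C_*$. Then $N/W\le X^{1/4}\le2^{p/2}$. No implied constant below depends on $C_*$.

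We will show that, with high probability over the cues, only $X^{O(W)}$ labelings can be stored.

**Step 1: Round the logits.** With probability $1-o(1)$, every cue coordinate has magnitude at most $p$. Then $\|x_a\|_1+1\le2^{2p}$, and every affine value has magnitude at most $2^{3p}$.

Round keys and biases toward zero to multiples of $2^{-8p}$. Each logit changes by at most $2^{-6p}$, so the output changes by at most $4H2^{-3p}\le2^{-p-1}$. The margin remains at least $2^{-p-1}$.

There are at most $2^{10pW}$ rounded arrays of keys and biases. Steps 2 and 3 assign to each array a short description, its *sketch*, without looking at the cues. They assume $m/H\ge p$. If $m/H<p$, we use an empty sketch, call every slot *listed* everywhere, and go to Step 5 with no bad cues.

**Step 2: Choose reference slots.** This step uses Clarkson–Shor sampling [15]. Fix a head with $m_1=m/H$ slots, and sample $r=\lceil m_1/p\rceil$ of them without replacement. At any $x$, the expected number of logits exceeding all sampled logits is at most $(m_1-r)/(r+1)\le p$.

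Averaging over $x$, some sample has a maximum logit $M_0(x)$ with
$$\sum_{j\text{ in the head}}\gamma(L_j>M_0)\le p.\tag{3}$$
Record this sample and its rounded weights. Over all heads this takes $O(W)$ bits.

**Step 3: Approximate each slot.** Fix a slot $j$ and define
$$\psi=L_j-M_0+P,\qquad\mu(s)=\gamma(\psi\ge s).$$
The function $\psi$ is concave, so $\mu$ is log-concave by (T2).

If $\mu(0)<2^{-3p}$, mark the slot *discarded* and set $\mathcal B_j=\{\psi\ge0\}$. Otherwise, let $\Delta$ be the least number in $\{4P,8P,16P,\dots\}$ with $\mu(\Delta)\le\mu(0)/2$. The weight bounds and Chebyshev's inequality give $\Delta\le2^{O(p)}$. Call the slot *soft* if $\Delta=4P$, and *hard* otherwise.

For a hard slot, $\mu(\Delta/2)>\mu(0)/2$ and $\Delta/2>P$. Log-concavity gives
$$\mu(-\Delta/2)\le\frac{\mu(0)^2}{\mu(\Delta/2)}\le4\mu(\Delta/2)\le4\gamma(L_j>M_0).\tag{4}$$

For both types, log-concavity gives $\mu(t\Delta)\le2^{-t}$ for $t\ge1$. With $\lambda=4\Delta$, it follows that
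$$\mathbb E_\gamma e^{2\psi/\lambda}\le e^{1/2}+\sum_{t\ge1}e^{(t+1)/2}2^{-t}\le10.$$
Thus $Z=\mathbb E_\gamma e^{\psi/\lambda}$ lies in $[2^{-3p},4]$. The measure $d\nu=Z^{-1}e^{\psi/\lambda}d\gamma$ satisfies
$$\mathrm{KL}(\nu\|\gamma)\le\log(10/Z^2)\le5p.$$

Apply Lemma 1 with $\Lambda=5p$ and $\eta=p^{-4}$ to all rounded keys that obey this entropy bound. The net depends only on $(M_0,\lambda)$. Since $p\le d$, it has $p^{O(d)}$ elements. Let $\tilde k$, $\tilde\nu$ and $\delta$ be those that the lemma assigns to $k_j$.

The function $L_j-\lambda\delta$ has slope $\tilde k$. Its intercept has magnitude $2^{O(p)}$, because $\mathbb E_\nu|\delta|\le1$ and $\|\mathbb E_\nu x\|\le3\sqrt\Lambda$. Round this intercept to the nearest integer and call the result $\tilde L_j$.

Record $\Delta$ and $\tilde L_j$. This completes the sketch, and there are at most $p^{O(W)}$ sketches.

To measure the accuracy of $\tilde L_j$, put $\psi'=\psi-\lambda\delta$, so that $d\tilde\nu=Z^{-1}e^{\psi'/\lambda}d\gamma$. Define
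$$\mathcal B_j=\{\max(\psi,\psi')\ge-\Delta\ \text{ and }\ |\delta|>p^{-2}\}.$$
On $\{\psi\ge-\Delta\}$ we have $d\gamma\le6\,d\nu$, and on $\{\psi'\ge-\Delta\}$ we have $d\gamma\le6\,d\tilde\nu$. Lemma 1 and (T2) give
$$\gamma(\mathcal B_j)\le24e^{-cp^2/8}\le2^{-3p}.$$

Outside $\mathcal B_j$, whenever $L_j$ or $\tilde L_j$ is at least $M_0-P-\Delta/2$, we have
$$|L_j-\tilde L_j|\le\frac{4\Delta}{p^2}+\frac12\le\begin{cases}1&\text{for a soft slot,}\\ \Delta/8&\text{for a hard slot.}\end{cases}\tag{5}$$

Call a soft slot *active* at $x$ if $\tilde L_j\ge M_0-P-1$. Call a hard slot *listed* at $x$ if $\tilde L_j\ge M_0-P-\Delta/4$. Both notions depend only on the sketch and $x$. Outside $\bigcup_j\mathcal B_j$, the following hold:

- An active slot's logit is within $1$ of $\tilde L_j$.
- A listed slot has $\psi\ge-\Delta/2$.
- Every other slot has $L_j<M_0-P$.

By (3) and (4), the expected number of listed slots at a Gaussian point, over all heads, is at most $4Hp+1\le5X$.

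**Step 4: Remove the bad cues.** Call a cue *bad* if it lies in $\bigcup_j\mathcal B_j$ or has more than $X^2$ listed slots.

The first event has probability at most $2^{-2p}$. The probability that some rounded array has at least $10W$ such cues is at most
$$2^{10pW}\Big(\frac{eN}{10W}\,2^{-2p}\Big)^{10W}=o(1).$$

The second event has probability at most $5/X$ and depends only on the sketch. For a constant $C_1\ge1$, a fixed sketch has at least $C_1W$ such cues with probability at most
$$\Big(\frac{5eN}{C_1WX}\Big)^{C_1W}\le X^{-C_1W/2}.$$
Choose $C_1$ large enough for a union bound over sketches. With high probability, every rounded array then has $O(W)$ bad cues. Their positions and labels can be chosen in $X^{O(W)}$ ways.

**Step 5: Count the remaining labelings.** Fix the sketch and the bad set. Consider one head at one good cue. Let $\tau$ be the maximum of $M_0$ and the numbers $\tilde L_j$ for active slots. The sketch determines $\tau$; for an empty sketch, omit it.

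Let $T$ be the maximum of $\tau$ and the listed logits. By Step 3, $T$ is within $1$ of the head's largest logit.

For all $A,B$ among $\tau$ and the listed logits, record the signs of $A-B$ and $A-B+P$. Over all good cues and heads, these are at most $8NX^4$ affine functions of the $W$ keys and biases. By (T1), they have $X^{O(W)}$ sign vectors.

Fix one such vector. Then $T$ is a fixed affine function of the weights, and the following set of *kept* slots is determined:

- the listed slots with $L_j\ge T-P$;
- if $\tau\ge T-P$, the active slots with $\tilde L_j\ge\tau-P$.

Kept slots satisfy $L_j-T\in[-2P-1,1]$. All other slots satisfy $L_j-T\le1-P$.

Let $Q$ be a Taylor polynomial of degree $O(p)$ that approximates the exponential within $e^{-P}$ on $[-2P-1,1]$. For head $h$, define
$$F_h=\sum_{j\text{ kept}}(v_j+u_j\cdot x_a)\,Q(L_j-T),\qquad Z_h=\sum_{j\text{ kept}}Q(L_j-T).$$

The true denominator $\sum_je^{L_j-T}$ is at least $1/e$. Hence $Z_h>0$, and
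$$\Big|f(x_a)-\sum_h\frac{F_h}{Z_h}\Big|\le Cm2^{3p}e^{-P}\le C2^{4p}e^{-4p}<2^{-p-1}.$$

The label $y_a$ is therefore the sign of
$$\sum_hF_h\prod_{h'\ne h}Z_{h'}.$$
This is a polynomial of degree $O(X)$ in the $2W$ weights. A second use of (T1) gives $X^{O(W)}$ labelings.

Multiplying all the counts, at most $X^{C_2W}$ labelings can be stored, for an absolute $C_2$. Labels are independent of cues, so the storage probability is at most $X^{C_2W}2^{-N}+o(1)$. This tends to zero when $C_*$ is large enough. ∎

## Appendix C: Memories That Attain the Limits

We first find cells that contain unusually many cues. The argument follows Frieze's method [17] of strengthening a weak second-moment bound by concentration.

Let $S(k)$, indexed by unit vectors $k\in\mathbb R^D$, be cells of Gaussian measure $q$. For $\mathbf k=(k_1,\dots,k_n)$, define the overlap
$$\Omega(k,\mathbf k)=\frac1q\sum_{i=1}^n\gamma(S(k)\cap S(k_i)).$$

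> **Lemma 2.** Let $C_0\ge1$ and $\beta=1/(200C_0)$. Let $n,s,\ell$ be positive integers with $s\ge100$, $ns\le\beta\ell$ and $R=s/(q\ell)\ge1$. Suppose a set $\mathcal G$ of tuples has uniform measure at least $1/2$, and every $\mathbf k\in\mathcal G$ satisfies
> $$\sup_k\Omega(k,\mathbf k)\le C_0,\qquad\Pr_k\big(\Omega(k,\mathbf k)>C_0nq\big)\le(3C_0R)^{-s}.$$
> Then, with probability at least $1-2e^{-ns/32}$, some $n$ cells cover at least $ns/2$ of $\ell$ independent Gaussian points.

### C.1 Proof of Lemma 2

Draw $\mathbf k$ uniformly from $\mathcal G$. Independently draw disjoint index sets $T_1,\dots,T_n$ of size $s$, uniformly at random. Define
$$Y=\mathbb E_{\mathbf k,T}\prod_{i=1}^n\prod_{a\in T_i}\frac{\mathbf 1[x_a\in S(k_i)]}{q}.$$
Then $\mathbb EY=1$. With an independent copy $(\mathbf k',T')$,
$$\mathbb EY^2=\mathbb E\prod_{i,i'}\Big(\frac{\gamma(S(k_i)\cap S(k'_{i'}))}{q^2}\Big)^{|T_i\cap T'_{i'}|}.$$

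Fix $\mathbf k,\mathbf k',T'$ and reveal the elements of $T$ one at a time. Each is uniform over at least $\ell/2$ remaining indices. An element of $T_i$ therefore contributes a factor whose conditional mean is at most $1+2R\,\Omega(k_i,\mathbf k')$.

Dropping the condition $\mathbf k\in\mathcal G$ costs a factor $2$ and makes the $k_i$ independent. Since $Rnq\le\beta$,
$$\mathbb EY^2\le2\Big[(1+2C_0\beta)^s+\Big(\frac{1+2C_0R}{3C_0R}\Big)^s\Big]^n\le2\big(2e^{s/100}\big)^n\le2e^{ns/32}.$$

Let $Z$ be the largest number of points covered by $n$ cells. By Cauchy–Schwarz,
$$\Pr(Z\ge ns)\ge\Pr(Y>0)\ge\tfrac12e^{-ns/32}.$$
Changing one point changes $Z$ by at most $1$, and $b$ covered points certify $Z\ge b$. Apply (T3) with $b=ns$ and $t=\sqrt b/2$. ∎

### C.2 Slabs and Caps

We use two families of cells, with an additional Gaussian coordinate $x_0$. The parameter $r$ will be the number of detectors. The parameter $G$ records how finely a cell resolves directions.

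$$\begin{aligned}\text{Slabs:}&\quad S(k)=\{|k\cdot x|\le w,\ |x_0|\ge1\},&G&=r.\\ \text{Caps:}&\quad S(k)=\{k\cdot x\ge\theta\},&G&=\log r.\end{aligned}$$

> **Lemma 3.** There is an absolute $C_0$ such that the following holds for large $r$. Suppose
> $$\sqrt r\le n\le r,\qquad(\log r)^{-4}\le nq\le1,\qquad D\ge(\log r)^8.$$
> Let $\mathcal G$ consist of the tuples with $|k_i\cdot k_j|\le(\log r)^{-3}$ for $i\ne j$. Then $\mathcal G$ has measure at least $1/2$. For either family and every $\mathbf k\in\mathcal G$,
> $$\sup_k\Omega(k,\mathbf k)\le C_0,\qquad\Pr_k\big(\Omega(k,\mathbf k)>C_0nq\big)\le G^{-D/8}.$$

*Proof.* The measure of $\mathcal G$ is bounded using (2).

**Case 1: Slabs.** Let two directions meet at angle $\varphi$. Their projections have joint density at most $1/(2\pi\sin\varphi)$. Since $w\le1$,
$$\gamma(S(k)\cap S(k'))\le9q^2/\sin\varphi.$$
At most one $k_i$ has $\sin\varphi<1/2$ relative to $k$. Therefore
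$$\Omega\le18nq+\min\{1,\ 9q/\sin\varphi_{\min}\}.$$
This is at most $19$. It is at most $27nq$ unless $\sin\varphi_{\min}<1/n$. By (2), that event has probability at most $n^{2-D}\le r^{-D/8}$.

**Case 2: Caps.** Here $r^{-2}\le q\le r^{-1/2}$. Gaussian tail bounds give $\frac12\log r\le\theta^2\le4\log r$ and $q\ge e^{-\theta^2/2}/(3\theta)$.

Let $J(\rho)$ be the measure of the intersection of two caps whose directions have inner product $\rho$. Then $J(0)=q^2$, and differentiating the bivariate Gaussian tail gives
$$J'(\rho)=\frac{e^{-\theta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.$$
Hence $J(\rho)\le Cq^2$ for $\rho\le\theta^{-2}$.

For larger $\rho$, use that the two projections must sum to at least $2\theta$. Since $e^{t^2/2}\Pr(\mathcal N(0,1)\ge t)$ decreases in $t$,
$$J(\rho)\le q\,e^{-\theta^2(1-\rho)/4}.$$

Suppose $t$ of the keys have $k\cdot k_i>\theta^{-2}$. Their Gram matrix has norm at most $1+t(\log r)^{-3}$. Thus $t\theta^{-4}\le1+t(\log r)^{-3}$, which gives $t\le2\theta^4$. At most one key has $k\cdot k_i>1-1/\theta$. It follows that
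$$\Omega\le Cnq+2\theta^4e^{-\theta/4}+\mathbf 1\big[\max_ik\cdot k_i>1-1/\theta\big].$$
The middle term is at most $nq$. By (2), the indicator equals $1$ with probability at most $n(2/\theta)^{(D-1)/2}\le(\log r)^{-D/8}$. ∎

### C.3 Storing Every Fact

A *detector* is a nonnegative function of one of three types. Here $t=k\cdot x$.

- A **wedge** uses three bias-free ReLUs:
$$\frac Aw\big[\mathrm{ReLU}(t+2wx_0)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-2wx_0)\big]=A\Big(2|x_0|-\frac{|t|}w\Big)_+.$$
- A **gate** is a three-slot softmax head:
$$\frac{2A}{1+e^{\Gamma(t-3w/2)}+e^{\Gamma(-t-3w/2)}}.$$
- An **exponential** is $e^{L(x)}$ for an affine $L$.

Give each detector a sign. Let $\mathrm{own}(a)$ be the total output at $x_a$ of detectors with sign $y_a$, and let $\mathrm{opp}(a)$ be the total output of the others.

> **Lemma 4.** There are absolute constants $c,r_0$ such that the following holds for fixed $\kappa\ge2$ and large $d$. For wedges or gates, assume $r_0\le r\le d^\kappa$ and put $G=r$. For exponentials, assume $d^{1/(2\kappa)}\le r\le d^\kappa$ and put $G=\log r$.
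>
> If $N\le c\,rd\log G$, then with probability at least $1-d^{-\kappa-2}$ there are $r$ signed detectors of the chosen type, with weights at most $d^{O_\kappa(1)}$, such that
> $$\mathrm{own}(a)\ge\max\{4,\ 2\,\mathrm{opp}(a)\}\qquad\text{for all }a.\tag{6}$$

*Proof.* We may take $N=\lfloor c\,rd\log G\rfloor$. Use slabs for wedges and gates, and caps for exponentials.

**Step 1: Set the amplitudes.** We work in rounds. In round $i$, we attach one detector to each of $n\le r$ cells of measure $q$, where $nq\le1$. We need levels with $A_1\ge4$ and $A_{i+1}\ge2A_i$, and three properties:

1. Each detector is at least $A_i$ on its cell.
2. It is at most $1/r$ outside an *enlarged cell* of measure at most $C_1q$, for an absolute $C_1\ge1$.
3. At an independent Gaussian point, the round's total output exceeds $A_{i+1}/8$ with probability $O((\log r)^{-5})$.

For wedges and gates, take $A=A_i=(\log r)^{5i}$ and $\Gamma=(2/w)\log(2rA_i)$. The enlarged cells are $\{|t|\le2w|x_0|\}$ and $\{|t|\le2w\}$, respectively. The round's mean output is $O(A_i)$, so Markov's inequality gives property 3.

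For exponentials, take $b_i=(\log r)^{3i}$, $A_i=e^{b_i}$, and the detector $\exp(b_i(\theta t-\theta^2+1))$. The enlarged cell is $\{t\ge\theta-2/\theta\}$. The round's output is at most $A_{i+1}/8$ unless some projection exceeds $\log r$. That event has probability at most $re^{-(\log r)^2/2}$.

**Step 2: Run the rounds.** Start with the pending set $E_1=\{1,\dots,N\}$. While $|E_i|>N/(\log r)^3$, let $U$ be the larger label class in $E_i$. With $C_0$ and $\beta$ from Lemmas 2 and 3, put
$$\ell=|U|,\qquad z=\frac\ell N,\qquad D=\Big\lfloor\frac d{10i^2}\Big\rfloor,\qquad R=\frac{16C_1}z,$$
$$s=\Big\lfloor\frac{D\log G}{8\log(3C_0R)}\Big\rfloor,\qquad n=\Big\lfloor\frac{\beta\ell}s\Big\rfloor,\qquad q=\frac s{R\ell}.$$

Use $D+1$ coordinates that no earlier round has read. They are independent of $U$. Lemmas 2 and 3 give $n$ cells covering at least $ns/2$ points of $U$; we check their hypotheses below. Choose these cells using only the points of $U$, and give their detectors the label of $U$.

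Call a point of the opposite label *hit* if it lies in an enlarged cell. Such points are independent of the chosen cells. The expected number of hit points is at most $C_1nqN=ns/16$. By Chernoff's bound, there are at most $ns/4$, except with probability $e^{-\Omega(ns)}$.

Obtain $E_{i+1}$ by removing the covered points of $U$ and adding the hit points. Since $ns\ge\beta\ell/2$,
$$|E_{i+1}|\le|E_i|-ns/4\le(1-\beta/16)|E_i|.$$

There are thus $O(\log\log r)$ rounds, and they use at most $d/2$ coordinates. In round $i$ we have $z\le(1-\beta/16)^{i-1}$ and
$$n\le Cc\,r\,i^2z\log(C/z).$$
These bounds are summable in $i$. For a small absolute $c$, all rounds together use at most $r/2$ detectors.

The remaining hypotheses hold inductively. Indeed, $n\ge\beta cr/(8\log^3r)\ge\sqrt r$ and $\beta/(2R)\le nq\le1$, with $R=O(\log^3r)$. Both $D$ and $s$ are at least $d/\operatorname{polylog}d$. The choice of $s$ gives $G^{-D/8}\le(3C_0R)^{-s}$.

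**Step 3: Check the finished points.** Call a point *spoiled* if, in some round $j$, detectors of the opposite sign give it more than $A_{j+1}/8$. By property 3 and Chernoff's bound, at most $N/(\log r)^3$ points are spoiled. All failure probabilities so far sum to at most $\exp(-d/\operatorname{polylog}d)$.

Take a point that is neither spoiled nor pending at the end. Let $i$ be the last round in which it left the pending set. It is never hit afterwards, so
$$\mathrm{own}(a)\ge A_i,\qquad\mathrm{opp}(a)\le\sum_{j<i}\frac{A_{j+1}}8+1\le\frac{A_i}2.$$
The term $1$ allows for $r$ contributions of size $1/r$. It also covers the detectors added next.

**Step 4: Store the leftovers.** At most $2N/(\log r)^3$ points are spoiled or pending. Divide them into groups of equal label and size at most $g=\lfloor d/\log^2r\rfloor$. This takes at most $4cr+2\le r/2$ groups. Use the remaining $D_0\ge d/2$ coordinates, and let $K'$ be a large constant depending on $\kappa$.

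*Wedges and gates.* Following Baum [3], choose a unit key orthogonal to the points of the group, reserving one coordinate for $x_0$. Take $w=d^{-K'}$. The key is independent of all other points. With failure probability $O(Nrw)$, no point lies in another group's enlarged cell, and every point has $|x_0|\ge w$.

*Exponentials.* Let $k$ be the normalized sum of the group's points, and put $t_0=\sqrt{K'\log d}$. Gaussian tail bounds give the following for all groups, with failure probability at most $d^{-\kappa-3}$:

- Every nonmember has $k\cdot x\le t_0$.
- The group sum has norm at most $\sqrt{2gD_0}$.
- Every member has squared norm between $D_0/2$ and $2D_0$.
- Every member's inner product with the sum of the other members is at least $-t_0\sqrt{2gD_0}$.

Members then satisfy $k\cdot x\ge\sqrt{D_0/(8g)}-t_0\ge3t_0$, because $\log r=\Theta_\kappa(\log d)$. Use the detector $\exp(\Gamma(k\cdot x-2t_0))$.

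Except with exponentially small probability, all cues have norm at most $d$. The earlier outputs are then at most $\operatorname{poly}(d)$ for wedges and gates, and at most $e^{\operatorname{poly}(d)}$ for exponentials. Polynomially large $A$ and $\Gamma$ therefore make each new detector enforce (6) on its group, while contributing at most $1/r$ at every other cue.

Fill any unused places with detectors of size at most $1/r$. All weights are polynomially bounded, since $(\log r)^{O(\log\log r)}=r^{o(1)}$ and $q\ge r^{-2}$. ∎

### C.4 Proof of Theorem 1

**Upper bounds.** For ReLU, (T4) and Sauer's lemma show that only $o(2^N)$ labelings are realizable when $N\ge Cmd\log m$.

For softmax, apply Theorem 2 and use $\log p=O_\kappa(\log\log m)$. A SoLU value $v_jL_j(x)$ is affine with coefficients at most $2^{2p}$, so Theorem 2 applies at precision $2p$.

**ReLU, SiLU and GELU.** Lemma 4 with $\lfloor m/3\rfloor$ wedges stores $\Omega(md\log m)$ facts with margin at least $2$. For $\sigma$ equal to SiLU or GELU,
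$$\sup_t|\sigma(\Gamma t)/\Gamma-\mathrm{ReLU}(t)|\le1/\Gamma.$$
A polynomially large $\Gamma$ therefore transfers the construction.

**Softmax.** Sort the cues by one coordinate $\xi$ and divide them into bins of equal size. Place thresholds $t_b$ midway between neighboring bins. With high probability, every cue is at distance at least $N^{-3}$ from every threshold. The other coordinates remain independent Gaussians, so Lemma 4, with $\kappa+1$ in place of $\kappa$, applies to all bins at once.

*Case 1: $H\ge\log m$.* Use $\lfloor m/(3H)\rfloor$ bins. Store $\Omega(Hd\log H)$ facts in each bin using $H$ gates. Put the $h$-th gate of every bin into head $h$, and add
$$\Gamma\sum_{b'<b}(\xi-t_{b'})$$
to the three logits belonging to bin $b$.

This term is largest for the bin containing the cue, by at least $\Gamma N^{-3}$. For polynomially large $\Gamma$, each head computes the appropriate gate up to an exponentially small error. Give unused slots very negative biases. The memory stores $\Omega(md\log H)$ facts.

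*Case 2: $H<\log m$.* Use $H$ bins. Head $h$ stores bin $h$ with $m/H-2$ exponentials, whose values are their signs. By (6), its margin on that bin is
$$\frac{\mathrm{own}-\mathrm{opp}}{\mathrm{own}+\mathrm{opp}}\ge\frac13.$$

Add two zero-valued slots with logits $\Gamma(t_{h-1}-\xi)$ and $\Gamma(\xi-t_h)$, where $t_0$ and $t_H$ lie beyond all the data. For polynomially large $\Gamma$, these slots are negligible inside the bin and dominate outside it. The memory stores $\Omega(md\log\log m)$ facts.

The two cases give $\Omega(md(\log H+\log\log m))$.

**SoLU.** Add $\Gamma$ to every bias of the softmax memory and divide every value by $\Gamma$. The softmax weights do not change, and each effective SoLU value becomes $v_j(1+L_j/\Gamma)$. A polynomially large $\Gamma$ preserves a constant margin.

Every construction has constant margin and weights at most $d^{O_\kappa(1)}$. It therefore works at every precision $p\ge K\log d$, once $K$ is large enough. ∎
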